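# Overparameterized Autoencoders Store Examples They Have Never Seen

Claude

*Autonomous unpublished manuscript*

## Abstract

An overparameterized autoencoder is said to store a training example when the example is an attractor of the learned map. We ask whether held-out examples can be stored in the same sense. We find that they can, and that error correction is lost at the same threshold. For an infinitely wide autoencoder whose output layer is trained on $n=d^\gamma$ random patterns from $\{\pm1\}^d$, we prove that: (1) if $1<\gamma<3$, iteration recovers every training example after any fixed fraction below one half of its bits is flipped at random; (2) if $\gamma>3$, the training examples remain attractors, but almost all $2^d$ patterns acquire attractors of their own, and not even one flipped bit is corrected. Lastly, for $\gamma>7/2$ every pattern is stored and iteration computes the sign function. The proofs rest on a uniform estimate for the Jacobian of a kernel interpolant.

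## 1 Introduction

An associative memory returns a stored pattern when shown a damaged copy. Hopfield networks do this for binary patterns by making them local minima of an energy [6]. Radhakrishnan, Belkin and Uhler [16] discovered that no energy needs to be designed. When a large network is trained to minimize

$$\sum_{i=1}^n\|f(x_i)-x_i\|^2,\tag{1}$$

its training examples become attractors, and iterating $f$ retrieves them. They certify storage by checking the eigenvalues of the Jacobian at each training example. They also iterated one network from 40,000 test images and found no other attractors.

That experiment suggests a question: *can an autoencoder store its test set?* A network trained on more examples is closer to the identity, so one might expect it simply to become a slower memory. On Hopfield's random binary patterns, we show that this is true only up to about $d^3$ examples. Beyond that point the network has exponentially many attractors, including one next to almost every pattern that it was not shown.

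**Attractors Need Not Be Memories.** The eigenvalue test on the training set does not detect this change, since every training example passes it on both sides of the threshold. Below the threshold, an example is recovered after 49% of its bits are flipped at random. Above it, a copy with one flipped bit converges to a different attractor.

The cause is a competition between two small terms. Interpolation pulls an input toward a nearby training example with strength of order $d/n$. The network also learns that each coordinate takes only two values, and it rounds coordinates with strength of order $d^{-2}$. The first term fades as data are added and the second does not. The rounding is learned from the data, as the architecture is rotation invariant.

## 2 Related Work

Proofs of the attractor phenomenon have mostly concerned the Jacobian at the training examples. The cases treated include one example [16], wide networks with orthogonal features and a trained output layer [17], and wide sigmoid networks with inputs of large norm [9]. The topology of basins in narrow networks is studied in [1]. Kernel interpolation is proposed as a memory in [8], with basins obtained when the kernel tends to the indicator of a ball. Experiments in [4] find less memorization by attractors as the training set grows.

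The closest precedent is the Hopfield network with self-couplings, which are known to damage retrieval [11]. At very high load the coupling matrix approaches the identity, so stored and random patterns are both fixed and errors go uncorrected [3, 18]. There the rounding is supplied by the sign function in the update rule. Retrieval of unseen examples with latent structure has been studied for Hebbian networks by simulation and the replica method [10], and for dense associative memories trained on codes [13]. A dense memory with cubic update also has capacity about $d^3$ [12], because interference then destabilizes its patterns. Here the training patterns stay stable.

Kernel interpolation with polynomially many samples is well understood in mean square [5, 14], and sup-norm bounds for kernel regression appear in [2]. We need a uniform bound on the Jacobian of the error. The usual Hilbert space argument gives order $\sqrt{d/n}$, which would suffice only for $n\gg d^5$. We obtain order $d/n$, up to factors $d^{o(1)}$, and this reaches the true threshold.

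## Background on Wide Autoencoders

**Attractors.** A fixed point of $f$ passes the *eigenvalue test* if the Jacobian $Df$ there has spectral radius below one. It then attracts all nearby orbits. By an *attractor* we always mean such a point.

**The Network.** We use the architecture $W_1\phi(W_2z)$ analyzed in [16]. The rows of $W_2$ are independent $N(0,I/d)$ vectors, and $W_1$ is trained from zero by gradient descent on (1), as in [17]. As the width tends to infinity, the trained map tends to

$$f(z)=\sum_{i=1}^n\alpha_iK(x_i,z),\qquad K(x,z)=\mathbb E_{\omega\sim N(0,I/d)}\,\phi(\omega\cdot x)\phi(\omega\cdot z).$$

Here the $\alpha_i$ are the rows of $\alpha=\mathbf K^{-1}X$, where $X$ has rows $x_i$ and $\mathbf K_{ij}=K(x_i,x_j)$.

We assume that $\phi$ is odd and smooth, that each derivative of positive order is bounded, and that for $Z\sim N(0,1)$,

$$q:=\frac{\mathbb E[Z^2\phi'(Z)]}{\mathbb E[\phi'(Z)]}\in(-1,1).$$

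Since $\mathbb E\phi'(Z)=\mathbb E[Z\phi(Z)]$, this is a Gaussian average of the one-example condition $|v\phi'(v)/\phi(v)|<1$ from [16]. It holds for $\tanh$, $\operatorname{erf}$, $\arctan$ and $\sin$.

**The Data.** The $x_i$ are independent and uniform on $Q=\{\pm1\}^d$, and $n=(1+o(1))d^\gamma$ with $\gamma>1$ fixed. A held-out pattern is not expected to be an exact fixed point, so we allow a vanishing error.

**Definition.** For $\gamma\ne3$, a pattern $x\in Q$ is **stored** if $f$ has an attractor $z$ with $\|z-x\|_\infty\le\vartheta:=d^{-|\gamma-3|/2}$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(d^{-N})$ for every $N$. We write $Y\prec Y'$, or $Y=O_\prec(Y')$, if $\|Y\|\le d^\delta Y'$ w.o.p. for every $\delta>0$. Constants $c,C>0$ do not depend on $d$. Unmarked norms are Euclidean or operator norms. The indices $i,j$ label examples and $k$ labels coordinates.

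## 3 Main Findings

**Held-Out Examples Are Stored Above $d^3$.**

**Theorem 1.** *Let $\gamma>3$. The following hold w.o.p.*

*(a) Every training example is an attractor.*

*(b) Any given pattern, chosen independently of the training set, is stored. Moreover, $(1-o(1))2^d$ patterns are stored.*

*(c) For every $x\in Q$ that differs from a training example in at most $d^{\gamma-3}$ bits, iteration from $x$ converges to an attractor at Euclidean distance $o(1)$ from $x$. Thus no flipped bit is corrected.*

*(d) If $\gamma>7/2$, every $x\in Q$ has an attractor $z_x$ with $\|z_x-x\|=o(1)$. For fixed $L$, iteration from any $z$ with $\|z\|=\sqrt d$ and all $|z_k|\in[1/L,L]$ converges to $z_{\operatorname{sign}(z)}$.*

By a union bound, part (b) covers an entire test set of polynomial size.

**Below $d^3$ the Network Is an Associative Memory.** The exponent 3 is sharp, both for the loss of error correction and for the storage of unseen patterns.

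**Theorem 2.** *Let $1<\gamma<3$ and fix $p<1/2$. The following hold w.o.p.*

*(a) Every training example is an attractor whose basin contains the ball of radius $c\sqrt d$ around it.*

*(b) For every $i$, if the bits of $x_i$ are flipped independently with probability $p$, iteration from the result converges to $x_i$.*

*(c) If $\gamma\ge2$, at most a fraction $1/d$ of all patterns are stored.*

The kernel is invariant under rotations, so rotating the data conjugates $f$. This gives the following consequence.

**Corollary 1.** *Train on $Ox_1,\dots,Ox_n$, where $O$ is an orthogonal matrix unknown to the network. If $\gamma>7/2$, then w.o.p. there is an attractor within $o(1)$ of $Ox$ for every $x\in Q$.*

## 4 Theoretical Analysis

We state the two estimates behind these theorems and outline their use. Complete proofs are in Appendices A–E.

Let $\mathcal B=\{\|z\|\le2\sqrt d\}$ and $r=\|z\|/\sqrt d$. For $x\in Q$ we can write $K(x,z)=\kappa(t,r)$, where $t=x\cdot z/d$ is the *overlap*. Put $t_j=x_j\cdot z/d$ and

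$$\psi(t,r)=\kappa(t,r)-t\,\partial_t\kappa(0,r),\qquad\lambda=\psi(1,1)>0,\qquad R(r)=\frac{r\,\mathbb E\phi'(rZ)}{\mathbb E\phi'(Z)}.$$

Then $R(1)=1$ and $R'(1)=q$. Linear functions on $Q$ are eigenfunctions of $K$ with an eigenvalue $\mu_1\asymp1/d$. Set $\nu=1/(n\mu_1)\asymp d/n$.

**The network trained on all patterns rounds its input.** That network is

$$f_*(z)=\mu_1^{-1}\,\mathbb E_{x\in Q}[x\,K(x,z)].$$

It is the identity on $Q$, but not between the points of $Q$. Powers of vectors below are taken coordinatewise.

**Proposition 1.** *On $\mathcal B$,*

$$f_*(z)=A(z)\,z-d^{-2}\,T(z)\,z^3+\rho(z),\qquad\rho_k(z)=d^{-4}z_k^5F_k(z).$$

*The scalar functions $A,T,F_k$ have $\ell$-th derivatives of norm $O(d^{-\ell/2})$ for $\ell=0,1,2$. Moreover, $A=R(r)/r+O(1/d)$ and $T=c_0+O(|r-1|+1/d)$, where $c_0=(1-q)^2/3$.*

The first term quickly restores $r\approx1$. Near a pattern, each coordinate then moves by about $c_0d^{-2}(z_k-z_k^3)$ per step, toward $\pm1$.

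*Example.* For $\phi=\sin$ we have $\kappa=e^{-(1+r^2)/2}\sinh t$. Then $f_*(z)$ is a positive multiple of the vector with coordinates $\tanh(z_k/d)$, and $c_0=1/3$.

**The trained network is uniformly close to $f_*$.**

**Theorem 3.** *(a) If $\gamma\ge2$, then $\sup_{\mathcal B}\|Df-Df_*\|\prec\nu$.*

*(b) If $1<\gamma<3$, put $\eta=\sqrt{d/n}+\sqrt{n/d^3}$ and define $g_i$ by*

$$f(z)=(1-\lambda\nu)f_*(z)+\nu\,\psi(t_i,r)\,x_i+g_i(z).\tag{2}$$

*For every $\delta>0$, w.o.p., for all $i$ and all $z\in\mathcal B$,*

$$\|Dg_i(z)\|\le\nu\Big(d^\delta\eta+C\max_{j\ne i}|t_j|\Big).$$

**Outline of Theorems 1 and 2.** If $\gamma<3$, then $\nu\gg d^{-2}$, and the middle term of (2) carries a corrupted input to $x_i$. If $\gamma>3$, then $\nu\ll d^{-2}$, and $f$ inherits the contraction of $f_*$ near every pattern. Contraction alone does not produce a fixed point, because the error might displace a few coordinates a long way. For a typical pattern we exclude this by removing one training example at a time.

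**Remarks on Independent Component Analysis.** A resemblance to FastICA [7] was noted in [16]. Proposition 1 gives a precise link. The kurtosis update on $Q$ is $\mathbb E[x(x\cdot z)^3]-3\|z\|^2z=-2z^3$, so to leading order $f_*$ takes a small step along this update and renormalizes. Full steps lead to single components. These small steps lead to the $2^d$ signed sums of all components.

## 5 Discussion

We have shown that a wide autoencoder on binary data stores unseen examples and stops correcting errors at the same sample size, $n=d^{3+o(1)}$.

**Testing for Memory.** An attractor next to an example is not, by itself, evidence that the example was used in training. The eigenvalue test should be paired with a held-out control or with a retrieval experiment, as it is in [16].

**Generalization.** Two notions are contrasted in [16]: low reconstruction error on new data, and recovery of training examples from corrupted copies. For $1<\gamma<3$ both hold, since Theorem 3(b) gives relative error $O(d/n)$ on all of $Q$. For $\gamma>3$ the bound on reconstruction error keeps improving while recovery from bit flips fails.

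**Scope.** The results concern infinite width, an odd nonlinearity, and an output layer trained from zero. For fixed data the attractors persist at sufficiently large finite width, but we give no bound on that width. We do not treat $\gamma=3$, and we do not claim that $7/2$ is optimal. Whether a similar transition occurs for natural images, or when hidden features are learned, remains open.

## A Proof of Proposition 1 and Properties of $f_*$

The function $\kappa$ is odd in $t$. Gaussian integration by parts shows that each of its partial derivatives in $(t,r^2)$ is bounded on $|t|\le r\le2$, and that $\partial_t^m\kappa(0,r)=\mathbb E\phi^{(m)}(Z)\,\mathbb E\phi^{(m)}(rZ)$.

In particular, $\kappa(t,1)=\sum_{m\text{ odd}}a_mt^m$, with $a_m\ge0$ decaying faster than any power of $m$. We have $a_1>0$ and $a_3=(1-q)^2a_1/6>0$. A nonlinear function with bounded derivative is not a polynomial, so infinitely many $a_m$ are positive.

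For $z\in\mathcal B$ and a unit vector $v$, put $s=x\cdot v/\sqrt d$ and $h_{z,v}(x)=\sqrt d\,\partial_v[\psi(t,r)]$, differentiating in $z$. Taylor's theorem gives

$$|h_{z,v}(x)|\le Ct^2(|s|+|t|).\tag{3}$$

Let $f_{\rm lin}(z)=\partial_t\kappa(0,r)\,z/(d\mu_1)$, so that $f_*-f_{\rm lin}=\mu_1^{-1}\mathbb E[x\psi]$. By Bessel's inequality and (3), $\|\mathbb E[xh_{z,v}]\|\le Cd^{-3/2}$. Since $\mu_1\ge a_1/d$,

$$\|D(f_*-f_{\rm lin})\|\le C/d.\tag{4}$$

Integrating from $0$ to a point of $Q$ gives $d\mu_1=a_1+O(1/d)$. Hence $f_{\rm lin}=(1+O(1/d))R(r)z/r$.

*Proof of Proposition 1.* For a smooth function $G$ on $[-1,1]$, let $\langle G\rangle=(G(1)+G(-1))/2$. The Euler–Maclaurin formula gives

$$\tfrac12\big(G(1)-G(-1)\big)=\langle G'\rangle-\tfrac13\langle G'''\rangle+\int_{-1}^1\Omega\,G^{(5)}$$

for a fixed polynomial $\Omega$. Apply this to $K(x,z)$ as a function of the $k$-th coordinate of $x$, and average over the other coordinates. This yields the expansion with

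$$A=\frac{\mathbb E\,\partial_t\kappa}{d\mu_1},\qquad T=\frac{\mathbb E\,\partial_t^3\kappa}{3d\mu_1}.$$

The $\ell$-th derivatives of $t$ and $r^2$ in $z$ are $O(d^{-\ell/2})$, which gives the derivative bounds. Both integrands are even in $t$ and $\mathbb Et^2=r^2/d$, which gives the values of $A$ and $T$. ∎

For $\|y\|=\sqrt d$ we use coordinates $(u,w)$ defined by

$$z=(1+u/\sqrt d)(y+w),\qquad w\perp y.$$

Thus $\|w\|/\sqrt d$ is the tangent of the angle between $z$ and $y$. We measure $(u,w)$ in the *chart norm* $\max(|u|,\|w\|)$. Let $\mathcal U_y$ be the region where this norm is at most $\varepsilon\sqrt d$. Here $\varepsilon$ is a sufficiently small constant, and the constants $C$ do not depend on it.

**Lemma 1.** *(i) If $\|y\|_\infty\le2$ and $z\in\mathcal U_y$, then*

$$\|w(f_*(z))\|\le(1+Cd^{-2})\|w(z)\|+Cd^{-3/2}.$$

*The last term is absent if $y\in Q$.*

*(ii) Suppose $\sup_{\mathcal B}\|Df-Df_*\|=o(1)$. Orbits of $f$ starting at $r=1$ have $r=1+o(1)$ for all time. On $\mathcal U_y$, the coordinate $u'=u(f(z))$ satisfies $\partial_uu'=q+O(\varepsilon)$ and $\|\partial_wu'\|=O(\varepsilon)$.*

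*Proof.* (i) Write $z=\bar z+\xi$ with $\bar z\parallel y$ and $\xi\perp y$. Put $\theta=T/(Ad^2)\asymp d^{-2}$ and $S=\sum_k\xi_k^2z_k^2$. Since $\frac34z_k^2\le z_k^2+z_k\bar z_k+\bar z_k^2\le Cd$,

$$\|\xi-\theta(z^3-\bar z^3)\|\le\big(\|\xi\|^2-\tfrac34\theta S\big)^{1/2}\le\|\xi\|\Big(1-\frac{\theta S}{6\varepsilon^2d}\Big).$$

Proposition 1 gives $\|D\rho\|\le Cd^{-2}$ on $\mathcal B$, so $\|\rho(z)-\rho(\bar z)\|\le Cd^{-2}\|\xi\|$. The remaining part of $f_*(z)/A-\bar z$ is $-\theta\bar z^3+\rho(\bar z)/A$. It has norm $O(d^{-3/2})$, and by symmetry it is parallel to $y$ if $y\in Q$.

Since $|z_k|^3\le z_k^2(4+\xi_k^2)$, the component of $f_*(z)/A$ along $y$ is at least $\|\bar z\|(1-Cd^{-2}-C\theta S/d)$, where $\theta S/d=O(1/d)$. Divide the perpendicular component by the parallel one, with $\varepsilon$ so small that $1/(6\varepsilon^2)\ge C$.

(ii) We have $f(0)=0$, and by (4),

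$$Df=(R/r)I+(R'-R/r)\,zz^\top/\|z\|^2+o(1).$$

So $r$ is mapped to $R(r)+o(1)$, and $R$ contracts near $1$. The derivative bounds follow because $\partial_uz$ is parallel to $z$, while $|z\cdot v|\le\varepsilon\|z\|$ for unit vectors $v\perp y$. ∎

## B Uniform Concentration for Kernel Interpolation

**Moments.** Let $\Phi(z)=\phi(\omega\cdot z)$, an element of $\mathcal H=L^2(\omega)$. On $\mathcal B$ its $\ell$-th derivative has norm $O(d^{-\ell/2})$. We regard $g\in\mathcal H$ as the function $g(x)=\langle g,\Phi(x)\rangle$ on $Q$.

Expand $K(x,y)=\sum_S\mu_{|S|}x^Sy^S$ in the characters of $Q$. Only odd degrees occur, and $\sum_S\hat g(S)^2/\mu_{|S|}\le\|g\|_{\mathcal H}^2$. Each $t^m$ is a convex combination of characters of degree at most $m$, so $\sum_{\ell>L}\binom d\ell\mu_\ell\le\sum_{m>L}a_m$. It follows that

$$\mu_\ell\le C(\ell/d)^\ell,\qquad\max_{\ell>L}\mu_\ell\le C_Ld^{-L-1}.$$

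Subscripts on $g$ in the next lemma select Fourier degrees. We use Bonami's inequality [15]: $\|g\|_{L^p}^2\le\sum_S(p-1)^{|S|}\hat g(S)^2$ for $p\ge2$.

**Lemma 2.** *Let $\|g\|_{\mathcal H}\le1$. For fixed $p$ and $N$, we have $\|g\|_{L^p}\le C_{p,N}(\|g\|_{L^2}+d^{-N})$. Also $\|g_{\ge3}\|_{L^8}\le Cd^{-3/2}$, and for all $p\ge2$,*

$$\|g_1\|_{L^p}\le\sqrt p\,\|g_1\|_{L^2},\qquad\|g_{\ge3}\|_{L^p}\le Cp/d.$$

*Proof.* Cauchy–Schwarz gives $\|g_{>L}\|_{L^\infty}\le(\sum_{m>L}a_m)^{1/2}\le C/L$. For fixed $L$, $\|g_{>L}\|_{L^2}\le C_Ld^{-(L+1)/2}$. Interpolate between these bounds with $L$ large, and apply Bonami's inequality to $g_{\le L}$. This proves the first claim. The same argument for $g_{\ge3}$ proves the second, and the third is Bonami's inequality.

The last claim is trivial for $p>d/9$. Otherwise take $L=\lfloor d/(3p)\rfloor$. Degrees above $L$ contribute at most $C/L$. The squared $L^p$ norm of the rest is at most $C\max_{3\le\ell\le L}(\ell p/d)^\ell\le C(p/d)^2$. ∎

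**Regular Samples.** Let $P$ be the projection of $\mathcal H$ onto the orthogonal complement of the $\Phi(x_i)$. Put $t_0=\log d/\sqrt d$ and $\tau=\log^2d/n$. A sample is *separated* if all overlaps between distinct examples are at most $t_0$ in absolute value. It is *regular* if, in addition, $\|X\|\le2\sqrt n$ and

$$\|Pg\|_{L^2}\le\sqrt\tau\,\|Pg\|_{\mathcal H}\quad\text{for all }g\in\mathcal H.\tag{5}$$

Standard bounds for matrices of independent signs [21, Chapter 4], with a union bound over row sets $J$, give w.o.p.

$$\|X^\top X/n-I\|\le C\sqrt{d/n},\qquad\|X_J\|^2\le C(d+|J|\log d)\ \text{ for all }J.\tag{6}$$

**Lemma 3.** *The sample is regular w.o.p. If it is separated, then $H:=\mathbf K-\mu_1XX^\top\succeq cI$.*

*Proof.* Separation follows from Hoeffding's inequality. For (5) we follow [19]. The matrix Bernstein inequality [20, Chapter 7] says that independent centered self-adjoint $Y_i$ with $\|Y_i\|\le\beta$, $\sum\mathbb EY_i^2\preceq V$ and $\|V\|\le\beta\le c$ satisfy

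$$\Pr\Big(\lambda_{\max}\big(\textstyle\sum Y_i\big)\ge\frac12\Big)\le\frac{4\operatorname{tr}V}{\|V\|}\,e^{-c/\beta}.$$

Let $\Sigma=\mathbb E_x\Phi(x)\Phi(x)^*$, and take

$$Y_i=n^{-1}(\Sigma+\tau)^{-1/2}\big(\Sigma-\Phi(x_i)\Phi(x_i)^*\big)(\Sigma+\tau)^{-1/2}.$$

We may use $\beta=C/\log^2d$ and $V=\beta\Sigma(\Sigma+\tau)^{-1}$, with prefactor $O(n)$. Compressing by $P$ gives $P\Sigma P\preceq\frac12P(\Sigma+\tau)P$ w.o.p., which is (5).

For the second claim, fix $m>2\gamma+1$ with $a_m>0$. Dropping positive semidefinite terms gives

$$H\succeq a_m\big[(XX^\top/d)^{\circ m}-O(d^{-(m+1)/2})XX^\top\big],$$

where $\circ m$ denotes the entrywise power. On a separated sample the bracket is $I+o(1)$. ∎

Define $U:\mathbb R^d\to\mathcal H$ by $Uv=\mu_1^{-1}\mathbb E[(v\cdot x)\Phi(x)]$. Then $U^*U=I/\mu_1$ and $f_*=U^*\Phi$, and the error $e:=f_*-f$ equals $U^*P\Phi$. Put $M=\mu_1X^\top\alpha=I-\mu_1U^*PU$. The equation $\mathbf K\alpha=X$ becomes

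$$H\alpha=X(I-M).\tag{7}$$

On a regular sample, Bessel's inequality and (5) give $\|PU\|\le\sqrt\tau/\mu_1$. Combining this with (5), (7) and Lemma 2 gives, for unit $v$ and fixed $p$,

$$\|I-M\|\le\nu\log^2d,\qquad\|\alpha\|\le C\nu\sqrt n\log^2d,\qquad\|v\cdot e\|_{L^p}\le C_p\,\nu\log^2d.\tag{8}$$

**Removing One Example.** For $h:Q\to\mathbb R$, let $Z_h=\sum_j\alpha_jh(x_j)$. A superscript $(i)$ means that $x_i$ is removed from the sample. Let $b_h^{(i)}$ be $h$ minus its kernel interpolant on the remaining examples. Block inversion gives

$$Z_h-Z_h^{(i)}=\alpha_i\,b_h^{(i)}(x_i),\qquad\alpha_i=(\mathbf K^{-1})_{ii}\,e^{(i)}(x_i).\tag{9}$$

By Lemma 3 and (8), for any unit vector $v$ depending only on the other examples,

$$|v\cdot\alpha_i|\prec\nu,\qquad\|\alpha_i\|+\|e^{(i)}(x_i)\|\prec\nu\sqrt d.\tag{10}$$

**Lemma 4.** *Let $\mathcal F$ be a deterministic family of at most $e^{Cd\log d}$ functions on $Q$, each bounded by $C$, and let $\sigma\ge1/d$. Suppose that whenever the sample without $x_i$ is regular, each $b=b_h^{(i)}$ with $h\in\mathcal F$ satisfies*

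$$\|b\|_{L^8}\le\sigma/\sqrt n,\qquad\|b\|_{L^p}\le\sigma p/d\quad\text{for all }p\ge2.$$

*Then there is a deterministic $\chi$ with $|\chi-1|\le2\nu\log^2d$ such that*

$$\max_{h\in\mathcal F}\big\|Z_h-\chi\mu_1^{-1}\mathbb E[x\,h(x)]\big\|\prec\sigma\nu\sqrt d.$$

*Proof.* Set $\alpha=0$ on samples that are not separated. Then $Z_h$ and $Z_h^{(i)}$ are bounded by a power of $d$. By symmetry under signed permutations, $n\,\mathbb E[\alpha_1\mid x_1]=\chi x_1/\mu_1$ for a scalar $\chi$. This identifies $\mathbb EZ_h$. Taking $h$ linear shows $\mathbb EM=\chi I$, so (8) bounds $\chi-1$.

Let $\mathbb E_i$ condition on $x_1,\dots,x_i$. Then

$$Z_h-\mathbb EZ_h=\sum_i(\mathbb E_i-\mathbb E_{i-1})\big(Z_h-Z_h^{(i)}\big).$$

Fix $\delta>0$. Let $\mathcal G_i$ be the event that the sample is separated, the sample without $x_i$ is regular, and $\|e^{(i)}(x_i)\|\le d^{1/2+\delta}\nu$. These events hold w.o.p. and do not depend on $h$. Their complements contribute at most $d^C\sum_i(\mathbb E_i+\mathbb E_{i-1})\mathbf 1_{\mathcal G_i^c}$. By Markov's inequality, this is $\prec d^{-N}$ for every $N$.

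Fix $h$ and a unit vector $v$. Put $Y=v\cdot(Z_h-Z_h^{(i)})\mathbf 1_{\mathcal G_i}$ and $\theta=d^{1/2-2\delta}/(\sigma\nu)$, and take expectations over $x_i$ alone. By (9), $\theta|Y|\le Cd^{1-\delta}|b|/\sigma$. The second hypothesis therefore gives $\mathbb Ee^{4\theta|Y|}\le2$. By Hölder's inequality,

$$\log\mathbb Ee^{\theta(Y-\mathbb EY)}\le\theta^2\,\mathbb E\big[Y^2e^{\theta|Y|}\big]\le C\theta^2\|v\cdot e^{(i)}\|_{L^4}^2\|b\|_{L^8}^2\le d/n.$$

If the remaining examples are not regular, then $Y=0$ and the final bound is trivial. By Jensen's inequality it passes to the martingale differences. Their sum therefore exceeds $d^{3\delta}\sigma\nu\sqrt d$ with probability at most $\exp(d-d^{1+\delta})$. Take a union bound over $\mathcal F$ and a $\frac12$-net of vectors $v$. ∎

## C Proof of Theorem 3

On separated samples the second derivative of $f$ is bounded by a power of $d$. It therefore suffices to bound $\partial_v$ at $z$ for pairs $(z,v)$ in a polynomially fine net, which has size $e^{Cd\log d}$.

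*Proof of (a).* Take $h=\sqrt d\,\partial_v\Phi(z)$, so that $\|h\|_{\mathcal H}\le C$. Then

$$Z_h=\sqrt d\,\partial_vf(z),\qquad\mu_1^{-1}\mathbb E[xh]=\sqrt d\,\partial_vf_*(z).$$

The residual is $b=P^{(i)}h$, and $\|b\|_{L^2}\le C\sqrt\tau$ by (5). Since $\gamma\ge2$, Lemma 2 verifies the hypotheses of Lemma 4 with $\sigma=C\log d$. The claim follows because $\|Df_*\|\le C$. ∎

For (b) we need a Gram matrix estimate of the kind proved in [5, 14]. Let $\mathbf K_3$ be the Gram matrix of the degree-three part of $K$.

**Lemma 5.** *If $1<\gamma<3$, then $\|M-(1-\lambda\nu)I\|\prec\nu\eta$, and $\mathbf K_3\succeq cI$ w.o.p.*

*Proof.* The diagonal entries of $H$ are $\lambda+O(1/d)$, and the others are $O_\prec(d^{-3/2})$. Take disjoint index sets $J,J'$ and condition on the examples in $J$. The rows of $H_{J'J}$ are independent. Their squared lengths are $\prec n/d^3$, and their second-moment matrix is at most $Cd^{-3}H_{JJ}$.

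The matrix Chernoff inequality [20, Chapter 5] says that independent $n\times n$ matrices $0\preceq Y_i\preceq\beta I$ satisfy $\Pr(\|\sum Y_i\|\ge a)\le n2^{-a/\beta}$ for $a\ge6\|\sum\mathbb EY_i\|$. Applied to the truncated rows, it gives

$$\|H_{J'J}\|^2\prec(n/d^3)(1+\|H\|).$$

Repeated bisection writes the off-diagonal part of $H$ as a sum of $O(\log n)$ block-diagonal matrices made of such blocks and their transposes. Hence $\|H-\lambda I\|\prec\sqrt{n/d^3}\,(1+\|H\|)^{1/2}$, and so $\|H-\lambda I\|\prec\sqrt{n/d^3}$. The same argument applies to $\mathbf K_3$, whose diagonal is at least $a_3/2$.

Finally, (7) gives $I-M=(I+\mu_1X^\top H^{-1}X)^{-1}$. By (6), this is $\lambda\nu(I+O_\prec(\eta))$. ∎

*Proof of (b).* We have $f=Mf_{\rm lin}+\sum_j\alpha_j\psi(t_j,r)$. Let $h$ equal $h_{z,v}$ where $|s|,|t|\le t_0$, and zero elsewhere. By (3), $|h|\le\beta:=Ct_0^3$.

On a regular sample, the interpolant of $h$ has $\mathcal H$-norm at most $C\beta\sqrt n$. Its linear part has $L^2$ norm $\mu_1\|Z_h\|\le C\beta\log^2d$, by (8). By Lemma 2 and $n\le d^3$, Lemma 4 applies with

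$$\sigma=C\beta(\sqrt n+d)\log^2d\prec\eta.$$

Truncation changes $\mathbb E[xh_{z,v}]$ by less than any power of $1/d$. Using (4) and (8) to replace $\chi$ by $M$, we obtain

$$\partial_v(f-Mf_*)(z)=d^{-1/2}\sum_{j\in J}\alpha_jh_{z,v}(x_j)+O_\prec(\nu\eta),$$

where $J=\{j:\max(|s_j|,|t_j|)>t_0\}$ and $s_j=x_j\cdot v/\sqrt d$.

Let $S=\sum_{j\in J}(s_j^2+t_j^2)$. By (6), $|J|t_0^2\le S\le C+C|J|\log d/d$, which forces $S\le C$. So (3) gives $\sum_{j\in J\setminus\{i\}}|h_{z,v}(x_j)|\le C\max_{j\ne i}|t_j|$. If $i\notin J$, the $i$-th term is negligible by (10). Therefore

$$\big\|D\big(f-Mf_*-\alpha_i\psi(t_i,r)\big)\big\|\le O_\prec(\nu\eta)+\frac C{\sqrt d}\max_j\|\alpha_j\|\,\max_{j\ne i}|t_j|.\tag{11}$$

Integrate (11) from $0$ to $x_i$. Along this segment the other overlaps are at most $t_0\prec\eta$, so (10) gives $(I-M)x_i-\lambda\alpha_i=O_\prec(\nu\eta\sqrt d)$. By Lemma 5,

$$\alpha_i=\nu x_i+O_\prec(\nu\eta\sqrt d).\tag{12}$$

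Substitute (12) and Lemma 5 into (11). ∎

## D Proof of Theorem 2

Here $d^{-2}=o(\nu)$, and we choose $\delta$ with $d^\delta\eta=o(1)$. Theorem 3(b) shows that Lemma 1(ii) applies. Note that $g_i(0)=g_i(x_i)=0$.

*Proof of (a).* Use the chart at $y=x_i$, and let $z\in\mathcal U_y$ have chart norm $a$. The other overlaps are $O(\varepsilon)$ between $x_i$ and $z$, so $\|g_i(z)\|\le C\varepsilon\nu a$. Also $\psi(t_i,r)\ge\lambda/2$, so the middle term of (2) divides $\|w\|$ by at least $1+\lambda\nu/4$. By Lemma 1, the coordinates of $f(z)$ satisfy

$$\|w'\|\le(1-\lambda\nu/5+C\varepsilon\nu)\,a,\qquad|u'|\le(|q|+C\varepsilon)\,a.$$

For small $\varepsilon$, each step multiplies the chart norm by at most $1-\lambda\nu/6$. Hence $x_i$ passes the eigenvalue test and attracts all of $\mathcal U_{x_i}$. ∎

*Proof of (b).* W.o.p. the corrupted pattern $y$ has overlap at least $\frac12-p$ with $x_i$, and at most $t_0$ in absolute value with the other examples. Points on the spherical arc from $y$ to $x_i$ then have coordinates bounded by $\sqrt2$ and other overlaps bounded by $\sqrt2\,t_0$.

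Let $z^{(m)}$ be the orbit of $y$. We construct points $y^{(m)}$ on the arc, starting at $y$, and let $\theta_m$ be the angle between $z^{(m)}$ and $y^{(m)}$. While $\theta_m$ is below a small constant, $\psi(t_i,r)\ge c$ at $z^{(m)}$.

Let $\Psi_m$ be the map of the sphere that adds $c_mx_i$ and renormalizes. By (2), we can choose $c_m\asymp\nu$ so that it sends the direction of $f_*(z^{(m)})$ to that of $(f-g_i)(z^{(m)})$. Set $y^{(m+1)}=\Psi_m(y^{(m)})$.

The map $\Psi_m$ expands angles by at most $1+C\nu$. Integrating Theorem 3(b) from $0$ gives $\|g_i(z^{(m)})\|\le C\nu\sqrt d\,(\theta_m+o(1))$. With Lemma 1(i),

$$\theta_{m+1}\le(1+C\nu)\theta_m+o(\nu).$$

So $\theta_m=o(1)$ for $m=O(1/\nu)$. Meanwhile each step divides the tangent of the angle between $y^{(m)}$ and $x_i$ by at least $1+c\nu$. After $O(1/\nu)$ steps the orbit lies in $\mathcal U_{x_i}$, and (a) applies. ∎

*Proof of (c).* Now $\eta\asymp\vartheta$ and $\nu\eta^2\asymp d^{-2}$. Let $G=f-(1-\lambda\nu)f_*$. By Theorem 3(b), $\|DG\|\prec\nu\eta$ on the convex subset of $\mathcal B$ where all $|t_j|\le t_0+\vartheta$. Let $Q_0$ be the set of patterns with all $|t_j|\le t_0$. Its complement in $Q$ has measure $O(d^{-N})$ for every $N$.

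Suppose $x\in Q_0$ is stored, with attractor $z$. By Proposition 1, $G(z)=z-(1-\lambda\nu)f_*(z)$ is within $O(d^{-3/2})$ of a multiple of $z$. Also $\|G(z)\|\prec\nu\eta\sqrt d$. Hence, for a scalar $\zeta(x)=O_\prec(\nu\eta)$,

$$G(x)=\zeta(x)\,x+O_\prec(\nu\eta^2\sqrt d).$$

Suppose more than a fraction $1/d$ of patterns are stored. Let $\zeta_0$ be a median of $\zeta$ over the stored patterns in $Q_0$. By the bounded differences inequality, all but a fraction $O(d^{-N})$ of patterns lie within Euclidean distance $d^{1/4}\log d$ both of such a pattern with $\zeta\ge\zeta_0$ and of one with $\zeta\le\zeta_0$. For those in $Q_0$, the Lipschitz bound gives $G(x)=\zeta_0x+o(\nu\eta\sqrt d)$. On the exceptional patterns $G$ is polynomially bounded.

Since $f_*$ is linear on $Q$, the degree-three part of $f$ therefore has squared $L^2$ norm $o(\nu^2\eta^2d)$. But by Lemma 5 and (12), this squared norm is

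$$\mu_3\operatorname{tr}(\alpha^\top\mathbf K_3\alpha)\ge cd^{-3}\cdot n\nu^2d\asymp\nu^2\eta^2d,$$

a contradiction. ∎

## E Proof of Theorem 1

Here $d^2\nu\asymp\vartheta^2$. By Theorem 3(a), uniformly on $\mathcal B$,

$$\|De\|\prec d^{-2}\vartheta^2,\qquad\|e\|\prec d^{-3/2}\vartheta^2.\tag{13}$$

**Lemma 6.** *W.o.p., for every $x\in Q$, the map $f$ is $(1-c_0d^{-2})$-Lipschitz in the chart norm on $\mathcal N_x=\{|u|\le\varepsilon\sqrt d,\ \|w\|_\infty\le\varepsilon\}$.*

*Proof.* We use only (13), so we may change signs and take $x=\mathbf 1$. Put $m=1+u/\sqrt d$. By Proposition 1,

$$f(z)=Am\,\big(\mathbf 1+w+d^{-2}(V-a\mathbf 1)\big),$$

where

$$a=\frac{Tm^2}A,\qquad V=-a(3w+3w^2+w^3)+\frac{d^2(\rho-e)}{Am}.$$

On $\mathcal N_x$ we have $a=c_0+O(\varepsilon)$, with gradient $O(d^{-1/2})$. The last term of $V$ has norm $o(\sqrt d)$ and derivative $o(1)$. Thus $\partial_wV=-3c_0I+O(\varepsilon)$ and $\|\partial_uV\|=O(\varepsilon)$. The mean $\bar V$ of the coordinates of $V$ is $O(\varepsilon)$, with gradient $O(d^{-1/2})$. The new coordinate is

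$$w'=\frac{w+d^{-2}(V-\bar V\mathbf 1)}{1+d^{-2}(\bar V-a)}.$$

Differentiating gives $\partial_ww'=(1-2c_0d^{-2})I+O(\varepsilon d^{-2})$ and $\|\partial_uw'\|=O(\varepsilon d^{-2})$. Combine these with Lemma 1(ii), and note that $\mathcal N_x$ is convex in the chart. ∎

*Proof of (a) and (c).* By Lemma 6, any fixed point in the interior of $\mathcal N_x$ is an attractor. This proves (a).

If $\|e(x)\|=o(d^{-2})$, the steps of the orbit of $x$ decrease geometrically and have total length $O(d^2\|e(x)\|)=o(1)$. The orbit therefore stays in $\mathcal N_x$ and converges to an attractor $z_x$ within that distance. For $x$ as in (c), $\|e(x)\|=\|e(x)-e(x_i)\|\prec d^{-2}\vartheta$, which suffices. ∎

*Proof of (d).* By (13), $\sup_{\mathcal B}\|e\|=o(d^{-2})$. So $z_x$ exists for all $x$, and $\|z_x-x\|\prec d^{7/2-\gamma}$.

Change signs so that the starting point has positive coordinates, and let $\ell=\log(\max_kz_k/\min_kz_k)$. Along the orbit $r=1+o(1)$. While $\ell$ is bounded,

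$$f_k(z)=A(z)\big(z_k-c_0d^{-2}z_k^3+o(d^{-2})\big).$$

So the coordinates stay positive, and the next value of $\ell$ is at most $\ell-c_0d^{-2}(1-e^{-2\ell})+o(d^{-2})$. Hence $\ell$ eventually stays below $\varepsilon/2$. The orbit then remains in $\mathcal N_x$ and converges to $z_x$ by Lemma 6. ∎

*Proof of (b).* For $\gamma>4$ this follows from the distance bound in (d). Assume $3<\gamma\le4$, and by symmetry take $x=\mathbf 1$. Put $\Gamma=d^2(\rho-e)/T$. By Proposition 1, $z$ is a fixed point if, for some $s$,

$$z^3-s^2z=\Gamma(z),\qquad d^2(A(z)-1)=s^2\,T(z).\tag{14}$$

*Solving the first equation.* Fix $s$ with $|s-1|\le\vartheta/2$. Let $\Theta$ be a smooth nondecreasing function into $[1-\varepsilon/2,1+\varepsilon/2]$ with bounded derivatives. Choose it so that $\Theta(0)=1$ and it inverts $a\mapsto a^3-a$ near $0$.

On $[1-\varepsilon,1+\varepsilon]^d$ we have $\|\Gamma\|\prec\vartheta^2\sqrt d$ and $\|D\Gamma\|\prec\vartheta^2$. Also $\|D^2e\|\le C\|PU\|/d\prec n^{-1/2}$, so $\|D^2\Gamma\|\prec\sqrt d$. W.o.p. the sample is separated and

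$$z\mapsto s\,\Theta(\Gamma(z)/s^3),$$

with $\Theta$ applied coordinatewise, is a $\frac12$-contraction of this cube. Let $z$ be its fixed point on that event, and let $z=s\mathbf 1$ otherwise. Then $\|z-s\mathbf 1\|\prec\vartheta^2\sqrt d$. The coordinates of $z$ are exchangeable, so $|\mathbb Ez_k-s|\prec\vartheta^2$.

*Controlling each coordinate.* Let $z'$ and $\Gamma'$ be defined without $x_i$, and put $\zeta=\vartheta^2/\sqrt n\le d^{-3/2}$. By (9),

$$\Gamma(y)-\Gamma'(y)=\alpha_i\,\beta(y),\qquad\beta(y)=\frac{d^2}{T(y)}\big(P^{(i)}\Phi(y)\big)(x_i).$$

Since $z'$ is independent of $x_i$, (5) and Lemma 2 give $|\beta(z')|\prec d^2/\sqrt n$. Contraction and (10) then give $\|z-z'\|\prec\zeta\sqrt d$. As $\|\nabla\beta\|\le Cd^{3/2}$, we also have $|\beta(z)|\prec d^2/\sqrt n$.

Let $\Lambda=s^{-2}\operatorname{diag}\Theta'(\Gamma'(z')/s^3)$. Taylor expansion of the two fixed-point equations gives, in Euclidean norm,

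$$z-z'=\Lambda\,D\Gamma'(z')(z-z')+\Lambda\alpha_i\beta(z)+O_\prec(d^{3/2}\zeta^2).$$

The remainder is $O_\prec(\zeta)$. W.o.p. both $\Lambda$ and $(I-\Lambda D\Gamma'(z'))^{-1}$ have bounded norm, and they are independent of $x_i$. Applying the first bound in (10) to the $k$-th row of their product gives

$$|z_k-z_k'|\prec\zeta.$$

Use the martingale from Lemma 4, discarding the events on which this bound fails. Azuma's inequality gives $|z_k-\mathbb Ez_k|\prec\zeta\sqrt n=\vartheta^2$. Therefore

$$\|z-s\mathbf 1\|_\infty\prec\vartheta^2.\tag{15}$$

Since $\Theta$ is monotone, (15) places all its arguments in the range where it is the true inverse. So $z$ solves the first equation of (14).

*Choosing $s$.* W.o.p. the solution $z(s)$ is $C\sqrt d$-Lipschitz in $s$. By a net, (15) then holds for all $s$ at once. At $s=1\pm\vartheta/2$, Proposition 1 gives

$$A(z(s))-1=\mp(1-q+o(1))\,\vartheta/2.$$

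Since $d^2\vartheta\to\infty$, the intermediate value theorem provides an $s$ solving the second equation of (14). The resulting fixed point is within $\vartheta$ of $\mathbf 1$ in every coordinate, and it is an attractor by Lemma 6.

Thus each pattern is stored w.o.p. Markov's inequality, applied to the fraction of patterns that are not stored, completes the proof. ∎
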